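# The Cost of Explanatory Learning for Uncountable Automatic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Luo, Semukhin and Stephan proved that an ω-automatic class with Angluin's tell-tale condition is vacillatorily learnable in every automatic indexing, and explanatorily learnable in some automatic indexing. We determine the worst-case cost of both results.

Suppose that such a class is given by nondeterministic Büchi automata with $m$ states. In the worst case, a learner must vacillate between $2^{2^{\Theta(m)}}$ hypotheses, and the Büchi automata of an explanatorily learnable indexing of the same class need $2^{2^{2^{\Theta(m)}}}$ states. If the given automata are deterministic, the two values are $2^{\Theta(m^2)}$ and $2^{2^{\Theta(m^2)}}$. The lower bounds are attained over fixed alphabets.

For the classes attaining them, we also determine the trade-off between size and vacillation. Their given indexings need exactly $N$ hypotheses in the limit, and lowering this number to $N-d$ costs $e^{\Theta(d^2/N)}$ states, up to a factor polynomial in $N$.

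## 1 Introduction

In Gold's model of inductive inference [8], a learner reads a text for a language and has to converge to a name for it. Angluin [1] connected learnability with the existence of finite tell-tale sets. In general, what can be learnt also depends on the system of names (see, e.g., [12]). For countable automatic families the picture is simple: Jain, Luo and Stephan [10] showed that the tell-tale condition suffices for explanatory learning in every automatic indexing.

Jain, Luo, Semukhin and Stephan [9] extended the theory to uncountable classes, whose indices are ω-strings. Their learner reads an index together with a text and outputs a sequence of ω-automata. Almost all of these must accept the index if it names the language of the text, and almost all must reject it otherwise. The learner is *explanatory* if it settles on one automaton, and *vacillatory* if it ends up using finitely many. We call the least uniform bound on this finite number, over all learners, the *level* of the indexing.

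Three theorems of [9] describe the role of the indexing. Under the tell-tale condition, every automatic indexing has a finite level (Theorem 3.1 there). Every finite level occurs (Theorem 3.3). Finally, the class always has another automatic indexing of level 1 (Theorem 4.1).

The last theorem suggests that vacillation is only a defect of a badly chosen indexing. The examples of [9] do not contradict this, since their lower bounds concern particular indexings. We ask whether the defect can be repaired without making the automata much larger. To our knowledge, no lower bound on this cost was known. For the level itself, the examples of [9] give a lower bound linear in the number of states.

We show that the repair can cost triply exponentially many states, and that this is the worst possible. For every $m\ge2$ we construct a class with an indexing that has $O(m)$ states and level exactly
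$$N=2^{(m+1)2^m},$$
such that every explanatorily learnable indexing of the class needs at least $\sqrt{2^N-1}$ states. Here the old and the new indexing are both measured by nondeterministic Büchi automata, and they must index exactly the same class. The new index alphabet, the running time of the learner and the size of its hypotheses are unrestricted.

Even a small improvement of the level is expensive. For these classes, reaching level $N-d$ takes $e^{\Theta(d^2/N)}$ states, up to a factor polynomial in $N$. Thus removing one percent of the vacillation is already triply exponential. The same method gives an automatic class in which no single automatic indexing has bounded level on all learnable automatic subclasses (Corollary 5.6).

The lower bound rests on the following idea. Some languages of the class describe an infinite sequence of blocks of $N$ possible kinds. A tell-tale for such a language must reach beyond every block that occurs for the last time. In any automaton for the class, the sets of blocks read along suitable loops form a union-closed family. A long chain in one of these families forces the learner to vacillate. If all chains are short, then many families, and hence many states, are needed to account for all sets of blocks.

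Several ingredients come from earlier work. Our upper bounds refine the two constructions of [9]. Lemma 5.3 is a locking-sequence argument in the tradition of Blum and Blum [3] and Case [6]. Lemma 5.4 is related to the analysis of infinite families of runs by Bergsträßer, Ganardi, Lin and Zetzsche [2]. Lemma 5.5 is a weighted form of a bound of Bouchard [5] and uses the same induction. The use of small automata to detect errors in a binary counter goes back to Meyer and Stockmeyer [13].

The worst-case bounds are collected below.

| Given automata | Quantity | Worst case | Theorems |
|---|---|---|---|
| Nondeterministic | Level of the given indexing | $2^{2^{\Theta(m)}}$ | 3.1, 6.1 |
| Nondeterministic | Size of an explanatory indexing | $2^{2^{2^{\Theta(m)}}}$ | 4.1, 6.1 |
| Deterministic | Level of the given indexing | $2^{\Theta(m^2)}$ | 3.1, 6.1 |
| Deterministic | Size of an explanatory indexing | $2^{2^{\Theta(m^2)}}$ | 4.1, 6.1 |

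All rows concern classes with the tell-tale condition, given by automata with $m$ states. These are Büchi automata in the first two rows, and Büchi or Muller automata in the last two. The size of a new indexing always counts the states of nondeterministic Büchi automata.

## 2 Preliminaries

All alphabets are finite, and positions in strings are numbered from 0. A tuple of strings is read by an automaton in parallel, with each finite string $x$ padded to $x\#^\omega$. A relation is *automatic* if an ω-automaton recognizes it in this way. We write $\alpha[t,\infty)$ for the suffix of $\alpha$ starting at position $t$.

An *indexing* of a class $\mathcal L$ of subsets of $\Gamma^*$ is a family $\{L_\alpha\}_{\alpha\in I}$ with $I\subseteq\Sigma^\omega$ whose members are exactly the languages in $\mathcal L$. Repetitions are allowed. The indexing is *automatic* if both $I$ and the *membership relation* $\{(x,\alpha):\alpha\in I,\ x\in L_\alpha\}$ are automatic. Its *restriction* to a subclass is obtained by keeping all indices of the members of that subclass.

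**Definition 2.1.** The *size* of an automatic indexing is the least $m$ such that its index set and its membership relation are each recognized by a nondeterministic Büchi automaton with at most $m$ states. Its *deterministic size* is defined in the same way with deterministic Muller automata.

A *text* for $L$ is an infinite sequence of strings and pause symbols in which exactly the strings of $L$ occur. A *learner* is a Turing machine that reads an index and a text and writes an infinite sequence of ω-automata.

**Definition 2.2** (Jain, Luo, Semukhin and Stephan [9])**.** A learner $\mathbf{FEx}_k$-*learns* an indexing $\{L_\alpha\}_{\alpha\in I}$ if the following holds for every $\alpha\in I$ and every text for a language $L$ in the class. From some point on, at most $k$ different automata are output, and each of them accepts $\alpha$ if and only if $L=L_\alpha$. Explanatory learning, $\mathbf{Ex}$, is the case $k=1$.

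The *level* of an indexing is the least $k$ for which it is $\mathbf{FEx}_k$-learnable.

**Definition 2.3** (Angluin [1])**.** A *tell-tale* for $L\in\mathcal L$ is a finite set $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$.

We call an automatic class *learnable* if each of its members has a tell-tale. By [9], this is equivalent to each of its automatic indexings having finite level.

For the upper bounds we use alternating Büchi automata. Their initial conditions and transitions are positive Boolean formulas over the states, so the numbers of states add under union and intersection.

**Fact 2.4.**

1) *A relation that is first-order definable from automatic relations is automatic* [4].
2) *An alternating Büchi automaton with $r$ states is equivalent to a nondeterministic Büchi automaton with $2^{O(r)}$ states* [14].
3) *The complement of the language of a nondeterministic Büchi automaton with $r$ states is recognized by an alternating Büchi automaton with $O(r^2)$ states* [11].

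## 3 Vacillatory Learning

We first bound the level of a given indexing. As in [9, Theorem 3.1], the learner groups strings according to whether their runs merge. The saving comes from the treatment of tell-tales: the learner only has to count the members of one chain of sets of states.

**Theorem 3.1.** *An indexing of a learnable class has level at most $2^{O(m^2)}$ if its deterministic size is at most $m$, and at most $2^{O(4^m)}$ if its size is at most $m$. The same bounds hold for the total number of automata used by a suitable learner.*

*Proof.* Let $\{L_\alpha\}_{\alpha\in I}$ be the indexing. Put $p=m$ in the first case and $p=2^m$ in the second. We prove the bound $2^{O(p^2)}$, starting with two lemmas.

**Lemma 3.2.** *There are a deterministic transition system with a set $Q$ of at most $p$ states, and sets $R_q\subseteq\Sigma^\omega$ for $q\in Q$, with the following properties.*

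a) *Let $St(x,\alpha,t)$ be the state after $t$ symbols of $(x,\alpha)$. For $\alpha\in I$ and $t\ge|x|$,*
$$x\in L_\alpha\iff \alpha[t,\infty)\in R_{St(x,\alpha,t)}.$$

b) *One alternating Büchi automaton with $O(p^2)$ states recognizes, under suitable initial conditions, the set $I$, each $R_q$, and the complement of each $R_q$.*

*Proof of Lemma 3.2.* In the first case, use the transition system of the membership automaton. Let $R_q$ contain those $\eta$ for which $(\#^\omega,\eta)$ is accepted from $q$. For each state $r$, Büchi automata with $m$ and $2m$ states can check that $r$ is visited infinitely often and finitely often, respectively. The starting state affects only their initial conditions. A Muller condition and its negation are positive Boolean combinations of these $2m$ properties, so $O(m^2)$ states suffice. The same argument applies to $I$.

In the second case, apply the subset construction to the membership automaton. Let $R_q$ contain those $\eta$ for which $(\#^\omega,\eta)$ is accepted from some member of $q$. Applying Fact 2.4(3) to each of the $m$ starting states gives b) with $O(m^3)$ states. This proves Lemma 3.2.

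Call a number $t$ *short* for $\alpha\in I$ if there is $\beta\in I$ with
$$L_\alpha\cap\Gamma^{<t}\subseteq L_\beta\subsetneq L_\alpha .$$
Since the class is learnable, the short numbers for $\alpha$ form a finite, possibly empty, initial segment of $\omega$.

**Lemma 3.3.** *The relation $\{(0^t,\alpha):\alpha\in I,\ t\text{ is short for }\alpha\}$ is recognized by a nondeterministic Büchi automaton $B$ with $n=2^{O(p^2)}$ states.*

*Proof of Lemma 3.3.* On input $(0^t,\alpha,\beta)$, we have to check that $\alpha,\beta\in I$ and that
$$\forall x\in\Gamma^{<t}\,(x\notin L_\alpha\vee x\in L_\beta),\qquad
\forall x\,(x\notin L_\beta\vee x\in L_\alpha),\qquad
\exists x\,(x\in L_\alpha\wedge x\notin L_\beta).$$
For each formula, an alternating automaton chooses $x$ letter by letter, universally or existentially, and stores the pair $(St(x,\alpha,i),St(x,\beta,i))$. These states are accepting for a universal choice and nonaccepting for an existential one. The bound $|x|<t$ is read from the first track. When $x$ ends, the automaton evaluates the Boolean condition using Lemma 3.2.

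This takes $O(p^2)$ states in total. Apply Fact 2.4(2) and project away $\beta$. This proves Lemma 3.3.

Fix $\alpha\in I$. For $t\le s$, let $Y(t,s)$ be the set of states that $B$ can reach on the first $s$ symbols of $(0^{t'},\alpha)$ for some $t'$ with $t\le t'\le s$. Then
$$Y(0,s)\supseteq Y(1,s)\supseteq\dots\supseteq Y(s,s).$$
Moreover, $Y(t,s+1)$ is the union of $Y(s+1,s+1)$ and the set of successors of $Y(t,s)$ under $(\#,\alpha(s))$. Hence an equality $Y(t,s)=Y(t',s)$ persists as $s$ grows. Write $t\sim_\alpha t'$ if it holds for some $s$. This equivalence relation has $c(\alpha)\le n+1$ classes.

Let $r(t)$ be the number of these classes that meet $\{0,\dots,t\}$. Let $r(t,s)$ be the number of different sets among $Y(0,s),\dots,Y(t,s)$. Then $r(t)\le r(t,s)\le n+1$ and $\lim_s r(t,s)=r(t)$. Also $r(t)=c(\alpha)$ for all large $t$. We claim that
$$t\text{ is short for }\alpha\quad\Longrightarrow\quad r(t)<c(\alpha).\tag{1}$$

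Suppose that $t$ is short and $r(t)=c(\alpha)$. Take a number $t'$ that is not short. Then $Y(t'',s)=Y(t',s)$ for some $t''\le t$ and $s\ge t'$. As $t''$ is short, $B$ has an accepting run on $(0^{t''},\alpha)$. The state of this run after $s$ symbols is also reachable on the first $s$ symbols of $(0^u,\alpha)$, for some $u$ with $t'\le u\le s$. The two inputs agree from there on. So $u$ is short, which is impossible since $u\ge t'$. This proves (1).

Next, partition $\Gamma^{\le s}$ according to the value of $St(x,\alpha,s)$. Number the parts $C_{1,s},C_{2,s},\dots$ in the length-lexicographic order of their least elements. Write $x\equiv_\alpha y$ if $x$ and $y$ lie in the same part for some $s$, and hence for all larger $s$. Number the classes of $\equiv_\alpha$ in the same way as $C_1,\dots,C_{e(\alpha)}$, where $e(\alpha)\le p$.

By Lemma 3.2, $L_\alpha$ is a union of some of the $C_i$. For large $s$, the two partitions agree on all strings up to the least element of $C_{e(\alpha)}$. From then on, $C_{i,s}\subseteq C_i$ for all $i\le e(\alpha)$, and each $x\in C_i$ belongs to $C_{i,s}$ for almost all $s$.

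For $S\subseteq\{1,\dots,p\}$ and $1\le h\le n+1$, let $A_{S,h}$ accept $\alpha\in I$ if and only if
$$c(\alpha)\le h\quad\text{and}\quad \forall i\le e(\alpha)\ (C_i\subseteq L_\alpha\leftrightarrow i\in S).\tag{2}$$
The relations $x\equiv_\alpha y$ and $t\sim_\alpha t'$ are automatic, because an automaton can store the states or sets of states in their definitions. So $A_{S,h}$ exists by Fact 2.4(1). There are $2^p(n+1)=2^{O(p^2)}$ such automata.

At step $s$, the learner computes the following:

- the set $D_s$ of strings of length at most $s$ among the first $s$ inputs;
- the set $S_s=\{i:C_{i,s}\cap D_s\ne\emptyset\}$ and the union $Z_s=\bigcup_{i\in S_s}C_{i,s}$;
- the least length $g_s$ of a string in $Z_s\setminus D_s$, with $g_s=s$ if there is none.

It then outputs $A_{S_s,h_s}$, where $h_s=r(g_s,s)$.

Let the text be for a language $L$ in the class, and let $\overline L$ be the union of the $C_i$ that meet $L$. For large $s$ and $i\le e(\alpha)$, we have $i\in S_s$ if and only if $C_i$ meets $L$. If $\overline L\ne L_\alpha$, then $L\ne L_\alpha$, and almost all outputs reject $\alpha$ by the second condition in (2).

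Suppose that $\overline L=L_\alpha$. Then the second condition holds for large $s$. Also $Z_s\subseteq L_\alpha$, and each member of $L_\alpha$ lies in almost all $Z_s$. If $L=L_\alpha$, then $g_s\to\infty$. So eventually $h_s\ge r(g_s)=c(\alpha)$, and the outputs accept. If $L\subsetneq L_\alpha$, then $g_s$ converges to the least length $g$ of a string in $L_\alpha\setminus L$. This $g$ is short. By (1), eventually $h_s=r(g)<c(\alpha)$, and the outputs reject. □

## 4 Explanatory Learning

The indexing in this section is essentially that of [9, Theorem 4.1]. Lemma 3.3 lets us estimate its size, and Section 6 shows that no other construction can improve the order of the top exponent.

**Theorem 4.1.** *A learnable class with an indexing of deterministic size at most $m$ has an $\mathbf{Ex}$-learnable indexing of size $2^{2^{O(m^2)}}$. A learnable class with an indexing of size at most $m$ has an $\mathbf{Ex}$-learnable indexing of size $2^{2^{O(4^m)}}$.*

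*Proof.* We keep the notation of Section 3. Let $J$ consist of the triples $(\alpha,0^t,\gamma)$ such that $\alpha\in I$, the number $t$ is not short for $\alpha$, and $\gamma\in\mathcal P(Q)^\omega$ satisfies
$$\forall x\ \big(x\in L_\alpha\leftrightarrow St(x,\alpha,|x|)\in\gamma(|x|)\big).\tag{3}$$
Such a triple is an index of $L_\alpha$. Every $\alpha\in I$ occurs in a triple, since one can take $\gamma(i)=\{q:\alpha[i,\infty)\in R_q\}$.

As in Lemma 3.3, an alternating automaton with $O(p^2)$ states checks (3) and $\alpha\in I$. By Fact 2.4, the complement of $B$ has a nondeterministic Büchi automaton with $2^{O(n^2)}$ states. So $J$ has one with $2^{2^{O(p^2)}}$ states. By (3), the membership relation needs only a further factor $O(p)$.

The learner uses (3) to decide membership in $L_\alpha$. It outputs a fixed automaton accepting everything whenever it has read $t$, has seen all of $L_\alpha\cap\Gamma^{<t}$, and has seen no string outside $L_\alpha$. Otherwise it outputs a fixed automaton rejecting everything. On a text for a member $L$ of the class it converges, and it converges to acceptance if and only if $L_\alpha\cap\Gamma^{<t}\subseteq L\subseteq L_\alpha$. Since $t$ is not short, this means $L=L_\alpha$. □

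## 5 Hard Classes

We now isolate a property of a class that forces each of its indexings to have large size or high level.

Fix $\ell\ge1$ and put $N=2^\ell$. A *block* is a binary string of length $\ell$. We cut binary strings into blocks at the multiples of $\ell$, and only these occurrences of blocks count. For $\alpha\in\{0,1\}^\omega$, let $\mathrm{Rec}(\alpha)$ be the set of blocks occurring infinitely often. A multiple $j$ of $\ell$ is a *last position* of $\alpha$ if the block starting at $j$ never occurs later.

Let $\Gamma$ contain $0$, $1$ and $\diamond$, and fix a set $W$ of nonempty strings over the remaining letters. Put
$$U_\alpha=W\cup\{u,\ u\diamond\ :\ u\text{ is a finite prefix of }\alpha\}.$$

**Definition 5.1.** A class $\mathcal L$ is *$\ell$-hard* if the following hold for every $\alpha\in\{0,1\}^\omega$.

(H1) $U_\alpha\in\mathcal L$, and no other member of $\mathcal L$ contains $u\diamond$ for infinitely many prefixes $u$ of $\alpha$.

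(H2) For every last position $j$ of $\alpha$, there is $K\in\mathcal L$ with $U_\alpha\cap\Gamma^{\le j}\subseteq K\subsetneq U_\alpha$.

The main case of the next theorem is $\mathcal L=\mathcal L'$.

**Theorem 5.2.** *Let $\mathcal L\subseteq\mathcal L'$ be $\ell$-hard classes with the same set $W$. Suppose that $\mathcal L'$ has an indexing of size $n$ whose restriction to $\mathcal L$ is $\mathbf{FEx}_k$-learnable.*

1) *If $k=1$, then $n^2\ge 2^N-1$.*
2) *If $k=N-d$ with $0\le d<N$, then $n^2+1\ge e^{d^2/(8N)}$.*

*Proof.* Let $\{H_\gamma\}_{\gamma\in J}$ with $J\subseteq\Theta^\omega$ be the indexing, and let $\mathcal M$ be the learner. Put
$$G=\{(\alpha,\gamma):\gamma\in J,\ H_\gamma=U_\alpha\}.$$
A *segment* is a nonempty finite string over $\{0,1\}\times\Theta$ whose length is a multiple of $\ell$. For a segment $v$, let $\mathrm{Bl}(v)$ be the set of blocks in its first track. We need three lemmas.

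**Lemma 5.3.** *Let $u,v_1,\dots,v_h$ be segments such that*
$$u\{v_1,\dots,v_h\}^\omega\subseteq G\quad\text{and}\quad \mathrm{Bl}(v_1)\supsetneq\dots\supsetneq\mathrm{Bl}(v_h).$$
*Then $h\le k$.*

*Proof of Lemma 5.3.* For $w\in u\{v_1,\dots,v_h\}^*$, put $U_w=U_\alpha\cap\Gamma^{\le|w|}$, where $\alpha$ is any extension of the first track of $w$. This set does not depend on the choice of $\alpha$.

A *condition* is a pair $\kappa=(w,\tau)$, where $w$ is as above and $\tau$ is a finite sequence of members of $U_w$ and pause symbols. A condition $(w',\tau')$ is an *$i$-extension* of $\kappa$ if $w'\in w\{v_i,\dots,v_h\}^*$ and $\tau'$ extends $\tau$.

Run $\mathcal M$ on the second track of $w$ and on $\tau$ for $|w|$ steps, stopping earlier if it tries to read beyond either input. Let $\mathrm{Out}(\kappa)$ be the sequence of automata that it has output. Extending the condition extends this sequence.

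A *filling step* appends $v_h$ to $w$, and appends a list of $U_w$ to $\tau$. It gives an $i$-extension for every $i$. A chain of extensions with infinitely many filling steps converges to a pair $(\alpha,\gamma)\in G$ and a text for $U_\alpha=H_\gamma$. Along the chain, the sequences $\mathrm{Out}$ converge to the output of $\mathcal M$ on $\gamma$ and this text.

Let $O_i(\kappa)$ be the set of automata that occur in $\mathrm{Out}(\kappa')$ after its initial part $\mathrm{Out}(\kappa)$, for some $i$-extension $\kappa'$ of $\kappa$. Repeated filling shows that this set is nonempty. If $i<h$ and $\kappa'$ is an $i$-extension of $\kappa$, then $O_{i+1}(\kappa')\subseteq O_i(\kappa)$.

*First, some condition $\kappa$ has $|O_1(\kappa)|\le k$.* Suppose not. List all sets of at most $k$ automata, each infinitely often. For each listed set in turn, pass to a 1-extension on which $\mathcal M$ makes a further output outside that set, and then make a filling step. On the limit input, the outputs of $\mathcal M$ do not eventually stay in any set of $k$ automata. This contradicts the choice of $\mathcal M$.

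*Second, if $i<h$ and $F=O_i(\kappa)$ is finite, then $O_{i+1}(\kappa')\subsetneq F$ for some condition $\kappa'$.* Let $\kappa=(w,\tau)$ and suppose that the claim fails. Then every $(i+1)$-extension $\kappa'$ of $(wv_i,\tau)$ has $O_{i+1}(\kappa')=F$. Starting from $(wv_i,\tau)$, we can therefore build a chain of $(i+1)$-extensions, with infinitely many filling steps, along which every member of $F$ is output infinitely often. Its limit consists of a pair
$$(\alpha,\gamma)\in w\,v_i\,\{v_{i+1},\dots,v_h\}^\omega$$
and a text for $H_\gamma=U_\alpha$. Hence every member of $F$ accepts $\gamma$.

A block in $\mathrm{Bl}(v_i)\setminus\mathrm{Bl}(v_{i+1})$ has its last occurrence inside the displayed copy of $v_i$. So $\alpha$ has a last position $j\ge|w|$. By (H2), there is $K\in\mathcal L$ with $U_w\subseteq K\subsetneq U_\alpha$. Extend $\tau$ to a text $T$ for $K$.

Since $K\subseteq U_\alpha$, every finite part of $T$ that extends $\tau$ forms an $i$-extension of $\kappa$ together with arbitrarily long prefixes of $(\alpha,\gamma)$. Thus all outputs of $\mathcal M$ on $\gamma$ and $T$ after $\mathrm{Out}(\kappa)$ belong to $F$. They all accept $\gamma$, although $K\ne H_\gamma$. This contradiction proves the second claim.

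The two claims give $h$ nonempty sets, each a proper subset of the previous one, of which the first has at most $k$ elements. This proves Lemma 5.3.

**Lemma 5.4.** *There is a collection of at most $n^2$ pairs $(u,V)$ with the following properties. In each pair, $u$ is a segment, $V$ is a set of segments closed under concatenation, and $uV^\omega\subseteq G$. Every nonempty set of blocks equals $\mathrm{Bl}(v)$ for some $v$ in one of the sets $V$.*

*Proof of Lemma 5.4.* Let $M$ be a Büchi automaton with at most $n$ states for the membership relation. For a segment $v=(y,g)$, define three relations on the states of $M$. A pair $(q,q')$ belongs to

- $P(v)$ if $M$ can go from $q$ to $q'$ reading $(y,g)$;
- $D(v)$ if it can do so reading $(x{\diamond}\#^{|y|-|x|-1},g)$ for some proper prefix $x$ of $y$;
- $R(v)$ if it can do so reading $(\#^{|y|},g)$ and visiting an accepting state.

For states $q,r$, put
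$$V_{q,r}=\{v:(q,q)\in P(v),\ (q,r)\in D(v),\ (r,r)\in R(v)\}.$$
This set is closed under concatenation. If some segment leads from an initial state to $q$, choose such a segment $u_q$ and put the pairs $(u_q,V_{q,r})$, for all $r$, into the collection.

Let $(\alpha,\gamma)=u_qw_1w_2\dots$ with all $w_i\in V_{q,r}$. For any $i$, the automaton can loop at $q$ along $w_1,\dots,w_{i-1}$, move to $r$ along $w_i$, and then repeat accepting loops at $r$. So it accepts $(x\diamond,\gamma)$ for arbitrarily long prefixes $x$ of $\alpha$. Hence $\gamma\in J$, and (H1) for $\mathcal L'$ gives $H_\gamma=U_\alpha$. Thus $u_qV_{q,r}^\omega\subseteq G$.

Now let $S$ be a nonempty set of blocks. Choose $\alpha$ that uses only blocks from $S$, each infinitely often, and let $\gamma$ be an index of $U_\alpha$. For positive multiples $t<t'$ of $\ell$, let $v[t,t')$ be the corresponding segment of $(\alpha,\gamma)$. By Ramsey's theorem, there are such multiples $t_0<t_1<\dots$ for which all segments $v[t_i,t_{i'})$ with $i<i'$ have the same three relations $P,D,R$.

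Let $x$ be the prefix of $\alpha$ of length $t_n$. Take an accepting run on $(x\diamond,\gamma)$, and let $q_i$ be its state after $t_i$ symbols. Some state $q$ occurs twice among $q_0,\dots,q_n$. Hence $(q,q)\in P$, and $u_q$ exists. Some state $r$ equals $q_i$ for infinitely many $i>n$. Since the run is accepting, $(r,r)\in R$. The part of the run from one of these occurrences of $q$ to one of these occurrences of $r$ shows that $(q,r)\in D$.

Therefore $v[t_0,t_i)\in V_{q,r}$ for all $i\ge1$. For large $i$, this segment has the set of blocks $S$. This proves Lemma 5.4.

**Lemma 5.5.** *Let $\mathcal F$ be a union-closed family of subsets of a finite set, with no chain of more than $k\ge1$ members. For $0<\lambda<1$,*
$$\sum_{S\in\mathcal F}\lambda^{|S|}\le(1-\lambda)^{1-k}.$$

*Proof of Lemma 5.5.* We use induction on the size of the ground set, for all $k$ at once. The claim is clear if $|\mathcal F|\le1$. Otherwise $\bigcup\mathcal F$ is a nonempty member of $\mathcal F$, and $k\ge2$. Pick $b\in\bigcup\mathcal F$. The families
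$$\{S\in\mathcal F:b\notin S\}\quad\text{and}\quad\{S\setminus\{b\}:b\in S\in\mathcal F\}$$
are union-closed. Chains in the first have at most $k-1$ members, since $\bigcup\mathcal F$ can be added to them. Chains in the second have at most $k$ members. So the sum is at most
$$(1-\lambda)^{2-k}+\lambda(1-\lambda)^{1-k}=(1-\lambda)^{1-k}.$$
This proves Lemma 5.5.

For each pair $(u,V)$ from Lemma 5.4, the family $\{\mathrm{Bl}(v):v\in V\}$ is union-closed, because $V$ is closed under concatenation. By Lemma 5.3, it has no chain of more than $k$ members. These at most $n^2$ families together contain all nonempty sets of blocks.

If $k=1$, each family has at most one member, which gives 1). Statement 2) is trivial for $d=0$. For $d>0$, Lemma 5.5 gives
$$(1+\lambda)^N\le 1+n^2(1-\lambda)^{1-k}\le(n^2+1)(1-\lambda)^{d-N}.$$
Take $\lambda=d/(4N)$. Since $e^{-2y}\le1-y\le e^{-y}$ for $0\le y\le\frac12$, we obtain
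$$n^2+1\ \ge\ (1-\lambda^2)^N(1-\lambda)^{-d}\ \ge\ e^{-2N\lambda^2+d\lambda}\ =\ e^{d^2/(8N)}.\qquad\square$$

One consequence is that the new indexing of [9, Theorem 4.1] cannot, in general, be chosen once for all learnable subclasses of an automatic class.

**Corollary 5.6.** *There is an automatic class $\mathcal U$ with the following property. For every automatic indexing of a class containing $\mathcal U$, the restrictions to learnable automatic subclasses of $\mathcal U$ have unbounded levels.*

*Proof.* Take $W=\emptyset$. Let $K_{\alpha,j}$ consist of all finite prefixes $u$ of $\alpha$, together with $u\diamond$ for those with $|u|<j$. Let $\mathcal U$ consist of all $U_\alpha$ and all $K_{\alpha,j}$. Let $\mathcal U_\ell$ consist of all $U_\alpha$ and those $K_{\alpha,j}$ for which $j$ is a last position of $\alpha$ for block length $\ell$.

Both classes are automatic and $\ell$-hard. Each member of $\mathcal U_\ell$ has only finitely many subsets in $\mathcal U_\ell$, so $\mathcal U_\ell$ is learnable.

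By Fact 2.4(1), the restriction of the given indexing to $\mathcal U$ is automatic. Let $n$ be its size. By Theorem 5.2, the restriction to $\mathcal U_\ell$ has level at least $N-\sqrt{8N\ln(n^2+1)}$, where $N=2^\ell$. This tends to infinity with $\ell$. □

## 6 Hard Classes with Small Automata

It remains to find hard classes whose automata are far too small to store a block. In the construction, an index proposes a pattern, and the automaton compares $\alpha$ with this pattern. The automaton never checks that the pattern repeats a single block. Instead, any failure to do so puts a string outside $U_\alpha$ into the language, so the check is made by the inclusion relation.

**Theorem 6.1.** *Let $m\ge2$, let $\ell$ be either $m(m+1)$ or $(m+1)2^m$, and put $N=2^\ell$. There is a learnable class $\mathcal L$ with the following properties.*

1) *$\mathcal L$ has an indexing of size $O(m)$ and level exactly $N$, over alphabets independent of $m$. If $\ell=m(m+1)$, its Büchi automata can be chosen deterministic.*
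2) *Every $\mathbf{Ex}$-learnable automatic indexing of $\mathcal L$ has size at least $\sqrt{2^N-1}$.*
3) *For integers $0\le d<N$, the least size $n(d)$ of an automatic indexing of $\mathcal L$ of level at most $N-d$ satisfies*
$$\tfrac1{\sqrt2}\,e^{d^2/(16N)}\ \le\ n(d)\ \le\ N^{O(1)}\,e^{12d^2/N}.$$

*All implied constants are absolute.*

*Proof.* Let $\Lambda$ and $\Lambda'$ be disjoint three-letter alphabets. We first show how small automata can single out the multiples of $\ell$.

**Lemma 6.2.** *There are sets $X,Y\subseteq\Lambda^+$ and $X',Y'\subseteq(\Lambda')^+$, recognized by nondeterministic finite automata with $O(m)$ states, such that*

a) *the lengths of the strings in $X\setminus Y$ are exactly the positive multiples of $\ell$;*

b) *the lengths of the strings in $X'\setminus Y'$ are exactly the positive integers not divisible by $\ell$.*

*If $\ell=m(m+1)$, the automata can be chosen deterministic, with $Y'=\emptyset$.*

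*Proof of Lemma 6.2.* Let $\ell=m(m+1)$. Let $X$ contain the nonempty strings whose length is divisible by $m$, and $Y$ those whose length is not divisible by $m+1$. For distinct $b,c\in\Lambda'$, take
$$X'=\{b^t:m\nmid t\}\cup\{c^t:(m+1)\nmid t\},\qquad Y'=\emptyset.$$
Since $m$ and $m+1$ are coprime, a) and b) hold.

Now let $\ell=(m+1)2^m$. Regard the letters of $\Lambda$ as two binary digits and a separator. Let $z$ list the numbers $0,\dots,2^m-1$, each preceded by the separator and written with $m$ digits, least significant first. Then $|z|=\ell$. A string is a prefix of $z^\omega$ if and only if the following hold:

- the separators occupy exactly the positions divisible by $m+1$;
- the digit one does not occur among the first $m+1$ positions;
- digits at positions $i$ and $i+m+1$ differ exactly when all digits before position $i$ in the same number are ones.

A nondeterministic automaton with $O(m)$ states can detect a violation. For the last rule, it keeps track of the carry, guesses $i$, stores the expected digit and counts $m+1$ positions. So the set $E$ of strings that are not prefixes of $z^\omega$ has such an automaton.

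Let $F$ be the set of strings ending in $m$ ones. Both $F$ and its complement have automata with $O(m)$ states. A nonempty prefix of $z^\omega$ lies in $F$ exactly when its length is divisible by $\ell$. Take $X=\Lambda^+$ and $Y=E\cup(\Lambda^+\setminus F)$. Let $X'$ and $Y'$ be copies over $\Lambda'$ of $\Lambda^+$ and $E\cup F$, respectively. This proves Lemma 6.2.

Let $\Delta=\{0,1\}\times\{\bot,0,1,\dot0,\dot1\}$. The dotted bits, and the positions carrying them, are called *marked*. A *pattern index* is a string $\beta=(\alpha,\pi)\in\Delta^\omega$ with two properties.

(P1) For some $j\ge0$, the symbol $\bot$ occupies exactly the first $j$ positions of $\pi$. Position $j$ and infinitely many later positions are marked.

(P2) Divide the positions from $j$ on into intervals, beginning a new interval at each marked position. With marks ignored, $\alpha$ and $\pi$ agree on the first interval and differ somewhere on each later interval.

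We call $j$ the *start* of $\beta$. The pattern indices are recognized by a deterministic Büchi automaton that does not depend on $m$.

Let $\Gamma$ be the disjoint union of $\{0,1,\diamond,a\}$, $\Delta$, $\Lambda$ and $\Lambda'$. Define $U_\alpha$ as in Section 5, with
$$W=\Delta^+\cup a^*Y\cup Y'.$$
For a pattern index $\beta=(\alpha,\pi)$ with start $j$, let $K_\beta$ consist of the following strings:

(K1) all finite prefixes $u$ of $\alpha$, and $u\diamond$ for those with $|u|<j$;

(K2) the strings in $\Delta^+$ that have length at most $j$ or are prefixes of $\beta$;

(K3) the strings $a^ty$ with $t<j$ and $y\in Y$;

(K4) the strings $a^ty$ with $t\ge j$, $y\in X$ and $\pi(t)\ne\pi(t+|y|)$, where marks count in the comparison;

(K5) the strings in $Y'$, and those $y\in X'$ for which position $|y|$ is marked.

Let $\mathcal L$ consist of all $U_\alpha$ and all $K_\beta$. In its *basic indexing*, $U_\alpha$ has the index $\alpha\in\{0,1\}^\omega$, and $K_\beta$ has the index $\beta$.

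A finite automaton with $O(m)$ states decides whether $x$ is in the indexed language by reading $x\#$ and the first $|x|+1$ symbols of the index. The first symbols determine the kind of index and the kind of string. For (K3) and (K4), the automaton reads $\pi(t)$ together with the first letter of $y$. If $\pi(t)=\bot$, it runs the automaton for $Y$. Otherwise it stores $\pi(t)$, runs the automaton for $X$, and compares at the first padding symbol. For (K5), it runs the automaton for $X'$ or for $Y'$. Clauses (K1) and (K2) need constantly many states, and $U_\alpha$ is handled similarly.

If $\ell=m(m+1)$, no choice is needed in (K5), and this automaton is deterministic. Combining it with fixed deterministic Büchi automata for the index set and for correct padding gives the size claims in 1).

**Lemma 6.3.** *No $K_\beta$ has a proper subset in $\mathcal L$. The proper subsets of $U_\alpha$ in $\mathcal L$ are exactly the sets $K_{(\alpha,\pi)}$ such that the start $j$ is a last position of $\alpha$ and, from $j$ on, $\pi$ repeats the block of $\alpha$ at $j$ with just its first bit marked. The class $\mathcal L$ is learnable and $\ell$-hard.*

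*Proof of Lemma 6.3.* If $K_{\beta'}\subseteq K_\beta$, then by (K2) all long prefixes of $\beta'$ are prefixes of $\beta$, so $\beta'=\beta$. No $U_\alpha$ is contained in $K_\beta$, since $K_\beta$ has only finitely many strings ending in $\diamond$. Also, $U_{\alpha'}\subseteq U_\alpha$ implies $\alpha'=\alpha$.

Let $\beta=(\alpha',\pi)$ have start $j$. The strings in (K2) and (K3) always lie in $U_\alpha$. Those in (K1) do so if and only if $\alpha'=\alpha$. By Lemma 6.2, those in (K4) do so if and only if $\pi$ has period $\ell$ from $j$ on. Likewise, those in (K5) do so if and only if all marked positions are multiples of $\ell$.

Under these conditions, the intervals in (P2) are the blocks from $j$ on. Then (P2) says precisely that $\pi$ repeats the block of $\alpha$ at $j$ and that $j$ is a last position. Conversely, each last position gives a pattern index of this form. This proves the description of the subsets.

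Each $\alpha$ has at most $N$ last positions. So every member of $\mathcal L$ has finitely many subsets in $\mathcal L$, and hence has a tell-tale. Property (H1) is immediate. Property (H2) holds because $K_{(\alpha,\pi)}$ contains $U_\alpha\cap\Gamma^{\le j}$, by (K1), (K2), (K3) and (K5). This proves Lemma 6.3.

Theorem 5.2 now gives 2). Since $n^2+1\le2n^2$, it also gives the lower bound in 3).

For the basic indexing, $G$ contains every pair $(\alpha,\alpha)$. Take a strictly decreasing chain of $N$ nonempty sets of blocks, and represent each set by a segment with two equal tracks. Lemma 5.3 shows that the level is at least $N$.

The remaining claims use one learner. Consider an indexing of $\mathcal L$ that keeps the pattern indices and names each $U_\alpha$ by one or more pairs $(\alpha,i^\omega)$, with $i$ a letter from $\{1,\dots,N\}$.

**Lemma 6.4.** *If every index $(\alpha,i^\omega)$ satisfies $i\le|\mathrm{Rec}(\alpha)|\le i+k-1$, then the indexing has level at most $k$.*

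*Proof of Lemma 6.4.* Membership is decidable from either kind of index. If a string outside the indexed language appears, the learner outputs a fixed rejecting automaton forever. On a pattern index, it outputs a fixed accepting automaton until then. This is correct by Lemma 6.3.

For $1\le h\le N$, let $A_h$ accept $(\alpha,i^\omega)$ if and only if $|\mathrm{Rec}(\alpha)|\ge h$. On such an index, while all data lie in $U_\alpha$, the learner acts as follows at step $s$. It finds the greatest length of a string ending in $\diamond$ seen so far, or 0 if there is none, and rounds it down to a multiple $j_s$ of $\ell$. It counts the different blocks among the $s+1$ consecutive blocks of $\alpha$ starting at $j_s$. If their number is $h_s$, it outputs $A_{\max(h_s,i)}$.

On a text for $U_\alpha$ we have $j_s\to\infty$, so eventually all counted blocks belong to $\mathrm{Rec}(\alpha)$. From then on,
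$$i\le\max(h_s,i)\le|\mathrm{Rec}(\alpha)|\le i+k-1.$$
Thus at most $k$ automata are used in the limit, and all of them accept.

On a text for a proper subset of $U_\alpha$ in $\mathcal L$, Lemma 6.3 and (K1) show that $j_s$ converges to a last position $j$. The blocks from $j$ on include all of $\mathrm{Rec}(\alpha)$ and at least one more. So $h_s$ converges to a number greater than $|\mathrm{Rec}(\alpha)|$, and the learner converges to an automaton that rejects the index. This proves Lemma 6.4.

Identifying $\alpha$ with $(\alpha,1^\omega)$ and taking $k=N$, we see that the basic indexing has level at most $N$. This completes 1).

For the upper bound in 3) we use a covering of the kind that occurs in asymmetric covering codes [7]. We want a set $\mathcal C$ of pairs $(i,C)$, where $1\le i\le N$ and $C$ is a set of at most $i+N-d-1$ blocks. Every nonempty set $S$ of blocks must satisfy $i\le|S|$ and $S\subseteq C$ for some $(i,C)\in\mathcal C$.

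If $d>N/4$, take all pairs $(|S|,S)$ with $S\neq\emptyset$. There are fewer than $2^N\le e^{12d^2/N}$ of them.

If $d\le N/4$, the pair $(d+1,\{0,1\}^\ell)$ covers all $S$ with $|S|>d$. A uniformly random set $D$ of $d$ blocks is disjoint from a given $S$ with $|S|\le d$ with probability at least
$$(1-2d/N)^d\ge e^{-4d^2/N}.$$
Choose $\lceil Ne^{4d^2/N}\rceil$ such sets independently. The probability that some $S$ with $|S|\le d$ meets all of them is at most $2^Ne^{-N}<1$. Fix a choice for which this does not happen, and add the pair $(1,\{0,1\}^\ell\setminus D)$ for each chosen $D$.

In both cases $|\mathcal C|\le 3Ne^{12d^2/N}$. Let $(\alpha,i^\omega)$ be an index if there is $(i,C)\in\mathcal C$ with $i\le|\mathrm{Rec}(\alpha)|$ and $\mathrm{Rec}(\alpha)\subseteq C$. Every $U_\alpha$ receives an index, and by Lemma 6.4 the level is at most $N-d$.

For a fixed pair $(i,C)$, a Büchi automaton with $N^{O(1)}$ states checks this condition. It stores the current block and guesses a point after which all blocks lie in $C$. It also selects, infinitely often, a subsequence of $i$ blocks that is strictly increasing in the lexicographic order. This is possible exactly when $|\mathrm{Rec}(\alpha)|\ge i$, and it requires only a counter and the last selected block.

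Take the union of these automata over $\mathcal C$, add the pattern indices, and combine the result with the $O(m)$-state membership test. Since $m\le N$, the size is at most $N^{O(1)}e^{12d^2/N}$. □

**Remark 6.5.** Rabin and Muller automata translate into nondeterministic Büchi automata of size polynomial in the number of states and the number of accepting pairs or sets. So the lower bounds hold for these models too, up to a polynomial, when the acceptance condition is counted. For Muller automata it has to be counted. Indeed, the indices $(\alpha,i^\omega)$ with $i=|\mathrm{Rec}(\alpha)|$ give level 1 by Lemma 6.4, and they are recognized with $N^{O(1)}$ states and a large Muller table.

We finish by combining the upper and lower bounds.

**Corollary 6.6.** *Let $V(m)$ be the greatest level of an indexing of size at most $m$ of a learnable class. Let $E(m)$ be the least number such that every learnable class with such an indexing has an $\mathbf{Ex}$-learnable indexing of size at most $E(m)$. Define $V_{\det}(m)$ and $E_{\det}(m)$ likewise, with deterministic size in place of size for the given indexing. Then*
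$$V(m)=2^{2^{\Theta(m)}},\qquad E(m)=2^{2^{2^{\Theta(m)}}},\qquad V_{\det}(m)=2^{\Theta(m^2)},\qquad E_{\det}(m)=2^{2^{\Theta(m^2)}}.$$

*Proof.* The upper bounds are Theorems 3.1 and 4.1. The four functions are nondecreasing, so the lower bounds follow from parts 1) and 2) of Theorem 6.1. Use $\ell=(m+1)2^m$ for the first two functions and $\ell=m(m+1)$ for the last two. □
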